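# The irreducible bias in inference on a sparse regression coefficient: a limit experiment and exact efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under variable selection consistency the bias of the LASSO can be estimated and removed, and Das, Chatterjee and Lahiri (2026) use this to build highly accurate Bootstrap intervals. We determine how much bias no method can remove when the $p_0$ nonzero coefficients may have any size. The errors are normal with unknown variance, and inference on one coefficient is conditional on a design drawn from a Gaussian law. For minimax purposes the problem reduces to one observation from $N(t+r,1)$, where $t$ is the standardized coefficient and $r$ is an unknown bias with $|r|\le c\,p_0\log p/\sqrt n$. We identify $c$ in two regimes.

First, let $p$ outgrow every power of $n$. Then $c=1$ for all $p_0=o(n/\log p)$, provided the design covariance is well conditioned and the relevant row of its inverse has $o(p_0)$ nonzero off-diagonal entries. Second, let $p=n^{1/(2\gamma)+o(1)}$ with $0<\gamma<1/2$, let the covariates be independent, and let $p_0\log p/\sqrt n$ have a finite positive limit. Then $c$ is the value of an extremal problem for entire functions. These results give the exact efficiency bound at the sparsity where the usual theory of debiasing ends. For independent covariates and penalties above the universal level, the debiased LASSO and the post-LASSO estimator have more than twice the irreducible bias in the worst case.

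*Keywords:* Confidence interval; debiased LASSO; entire function; limit experiment; minimax constant; variable selection consistency

## 1. Introduction

Suppose that we observe

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

and want a confidence interval for $\theta=\beta_1$. The $n\times p$ design $X$ is drawn once, with independent $N(0,\Sigma)$ rows, and is then held fixed. The parameter space $\Theta$ consists of all $(\beta,\sigma)$ for which at most $p_0$ of $\beta_2,\dots,\beta_p$ are nonzero. Put

$$N=\log p,\qquad \kappa_n=p_0N/\sqrt n .$$

Das, Chatterjee and Lahiri (2026) study the LASSO for a fixed design when it is variable selection consistent (VSC). Its standardized bias then diverges. But the bias depends only on the signed support, which is recovered, so it can be subtracted. They report a coverage error of $O(n^{-2})$ for symmetric Bootstrap intervals, both for polynomially and for exponentially growing $p$. Their argument needs a beta-min condition, which the data cannot confirm. This raises the question of how much of the bias is still estimable without that condition.

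We answer it with matching upper and lower bounds. Measure errors in units of the oracle standard error. In the settings below there is a constant $c$ with two properties. Some estimator has an error equal to a standard normal variable plus an independent term of size at most about $c\kappa_n$. Conversely, every smaller bias can be produced by nuisance coefficients in such a way that the data carry asymptotically no information about it. The main findings are as follows.

1. If $\log p/\log n\to\infty$, then $c=1$ for all $p_0=o(n/N)$ and all $\Sigma$ satisfying (A.2) below (Theorem 2).
2. If $p=n^{1/(2\gamma)+o(1)}$ with $0<\gamma<1/2$, $\Sigma=I$ and $\kappa_n\to\kappa\in(0,\infty)$, then $c=c(\gamma)$ is given by an extremal problem for entire functions (Theorem 1). It satisfies $(1-2\gamma)/\sqrt2\le c(\gamma)<1-2\gamma$.
3. In both cases, if $\kappa_n\to\kappa\in(0,\infty)$, the efficiency bound for truncated squared error is $1+c^2\kappa^2$. The shortest honest interval of fixed length uses a quantile of $|N(c\kappa,1)|$ (Theorem 3).
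4. For $\Sigma=I$, LASSO-based estimators with a penalty above the universal level exceed the irreducible bias by a factor of more than two (Theorem 4).
5. For $\Sigma=I$ and $\log p/\log n\to\infty$, we find $c$ under a beta-min condition of any strength. It decreases continuously to zero (Theorem 5).

We now review the closest work. The debiased LASSO of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) is asymptotically normal when $\kappa_n\to0$. Janková and van de Geer (2018) give efficiency bounds in that range. Li (2020) shows that the Bootstrap removes the bias due to large coefficients, and Pötscher (2009) shows that honest sets based on sparse estimators must be large.

Ren et al. (2015), Cai and Guo (2017) and Javanmard and Montanari (2018) prove lower bounds containing the term $p_0N/n$, for random designs with unknown covariance. These bounds hold up to unspecified constants. They therefore do not distinguish among root-$n$ procedures when $\kappa_n$ has a positive limit. They also average over the design. For the averaged problem with $\Sigma=I$ and $\sigma$ known, the term $p_0N/n$ disappears (Cai and Guo (2017)), whereas here it persists.

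Exact constants are known for estimating the whole vector $\beta$ (Su and Candès (2016), Guo et al. (2024)). For linear functionals there is an exact theory over convex parameter sets (Donoho (1994), Armstrong and Kolesár (2018)), but $\Theta$ is not convex. For sparse normal means, minimax rates for linear functionals are given by Collier, Comminges and Tsybakov (2017) and, with thresholds depending on the loadings, by Xie and Huang (2025). We know of no earlier exact bound for one coefficient over $\Theta$ when $\kappa_n\not\to0$.

The proofs borrow several ideas. Unbiased estimation of an approximating function, and the dual priors, go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Polyanskiy and Wu (2019) combine this duality with complex analysis to obtain rates. Ingster, Tsybakov and Verzelen (2010) use truncated second moments in regression. A link between sparse regression and negatively spiked covariances appears in Brennan and Bresler (2020).

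Section 2 describes the estimators and Section 3 lists the assumptions. Section 4 states the main theorems. Section 5 treats confidence intervals and the LASSO, and Section 6 treats beta-min conditions. All proofs are in Section 7.

## 2. Description of the estimators

### 2.1. A canonical form

Write $X=(X_1,X_{-1})$. Let $\varpi$ be the coefficient vector in the population regression of the first covariate on the others, and put $v=X_1-X_{-1}\varpi$. Let the columns of $H$, a function of $v$ alone, form an orthonormal basis of $v^\perp$. Define

$$t=\|v\|\theta,\qquad b=\sqrt n(\beta_{-1}+\theta\varpi),\qquad u=X_{-1}'v/\|v\|,\qquad W=H'X_{-1}/\sqrt n .$$

The data are equivalent to $Y_0=v'y/\|v\|$ and $Y=H'y$, which satisfy

$$Y_0=t+u'b/\sqrt n+\sigma\xi_0,\qquad Y=Wb+\sigma\xi .\tag{2.1}$$

Here $(\xi_0,\xi)$ is standard normal and independent of $X$. An estimator $\hat L=\hat L(Y)$ of $u'b$ yields $\hat\theta=(Y_0-\hat L/\sqrt n)/\|v\|$, with

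$$\frac{\|v\|(\hat\theta-\theta)}{\sigma}=\xi_0+R_n,\qquad R_n=\frac{u'b-\hat L}{\sigma\sqrt n}.\tag{2.2}$$

The two terms on the right are independent. We call $\sigma/\|v\|$ the oracle standard error.

### 2.2. Tilted least squares

Let $s=p_0+\|\varpi\|_0$, and let the following minima run over vectors $a$ with at most $s$ nonzero entries. Put $\hat\sigma^2=n^{-1}\min_a\|Y-Wa\|^2$ and

$$\Lambda_\pm=\min_a\big\{\|Y-Wa\|^2\mp2\hat\sigma u'a\big\},\qquad \hat L=\frac{\Lambda_--\Lambda_+}{4\hat\sigma}.\tag{2.3}$$

### 2.3. Coordinatewise correction

This estimator is for $\Sigma=I$. Fix a small $\delta>0$. From the first $\lceil\delta n\rceil$ rows of $(Y,W)$ compute the $p_0$-sparse least squares estimator $\tilde b$ and its mean squared residual $\tilde\sigma^2$. Put $\hat\sigma=(1-n^{-1/4})\tilde\sigma$.

Let $(Y_2,W_2)$ denote the remaining rows. Let $l_j$ be the norm of the $j$th column of $W_2$, and let $w_j$ be that column divided by $l_j$. Put

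$$Z_j=w_j'(Y_2-W_2\tilde b)+l_j\tilde b_j .$$

Group the covariates by their sample correlation with the first one:

$$J_i=\{j:\ i\delta\le |u_j|/\sqrt N<(i+1)\delta\},\qquad \mu_i=\max\{1-(i\delta)^2/2,\,2\gamma\}+\delta,$$

for $0\le i\le2/\delta$, with $\gamma$ as in Section 3. The estimator is

$$\hat L=\hat\sigma\sum_i\sum_{j\in J_i}\frac{u_j}{l_j}\,\psi_i(Z_j/\hat\sigma).\tag{2.4}$$

When $\gamma=0$ we take $\psi_i(z)=z\,1\{|z|>\sqrt{2\mu_iN}\}$. When $\gamma>0$ we take the function constructed in Lemma 1 with $\mu=\mu_i$.

## 3. Assumptions

Model (1.1) is assumed throughout. The conditions below are invoked as needed.

**(A.1)** $p_0\ge1$ and $p_0N=o(n)$.

**(A.2)** $\Sigma$ has unit diagonal and eigenvalues in $[1/M,M]$ for a fixed $M$, and $\|\varpi\|_0=o(p_0)$.

**(A.2)′** $\Sigma=I$.

**(A.3)** $\log n/(2\log p)\to\gamma\in(0,1/2)$ and $\kappa_n\to\kappa\in(0,\infty)$.

**(A.3)′** $\log p/\log n\to\infty$. In this case we set $\gamma=0$.

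The number $\|\varpi\|_0$ counts the nonzero off-diagonal entries in the first row of $\Sigma^{-1}$. So (A.2) covers autoregressive designs once $p_0\to\infty$. No irrepresentable condition is imposed. Condition (A.3) implies (A.1) and gives $p_0=p^{\gamma+o(1)}$. Condition (A.3)′ includes exponential growth of $p$.

Procedures may use $X$, $\varpi$ and the bound $p_0$. They may not use $\sigma$, although the lower bounds hold even when $\sigma$ is known.

In all statements $\mathbb P$ is conditional on $X$, and the worst case over $\Theta$ is taken after $X$ is drawn. The resulting quantities are functions of $X$. Their limits, and the symbol $o_X(\cdot)$, refer to convergence in probability over the draw of $X$.

## 4. The limit experiment

Put $e_n=\min\{1,\kappa_n^2\}$.

**Definition.** A parameter space has *bias constant* $c$ if the following two statements hold.

**(U)** For every $c_1>c$ there is an estimator of the form (2.2) with $\sup\mathbb P(|R_n|>c_1\kappa_n)=o_X(e_n)$, the supremum being over the parameter space.

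**(L)** For every $c_0\in[0,c)$ there are probability measures $Q_n$, which may depend on $X$, with the following property. For each $r\in[-c_0,c_0]$ and all real $t$, there is a prior on the parameters with $\sigma=1$ and $\|v\|\theta=t$ such that

$$\sup_t\big\|\text{law}(Y_0,Y)-N(t+r\kappa_n,1)\otimes Q_n\big\|_{TV}=o_X(e_n).$$

By (L), the model contains a least favourable subexperiment in which one observes only $N(t+r\kappa_n,1)$ and an ancillary variable. By (U), the full model is no harder than that in the worst case. This is the sense in which we speak of a limit experiment. The error $o_X(e_n)$ is small enough to give second order results when $\kappa_n\to0$.

### 4.1. Polynomial growth of $p$

For $\mu>2\gamma>0$ put

$$V(x)=\max\{\mu/2-\gamma-x^2/4,\ -\gamma/2\}.$$

Call a pair $(R,f)$, with $R>0$ and $f$ entire, *admissible* if

$$|f(x+iy)|\le e^{Ry^2/2}\quad\text{and}\quad|f(x)|\le e^{RV(x)}\qquad\text{for all real }x,y .$$

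Let $B_\delta$ be the supremum of $|x|$ over those real $x$ at which $|f(x)|\ge e^{-\delta R}$ for some admissible pair. Define

$$B(\mu,\gamma)=\lim_{\delta\downarrow0}B_\delta,\qquad c(\gamma)=\sup_{0<a<\sqrt{2-4\gamma}}a\,B(1-a^2/2,\gamma).\tag{4.1}$$

These numbers do not depend on $n$.

**Theorem 1.** *Under (A.2)′ and (A.3), $\Theta$ has bias constant $c(\gamma)$. Statement (U) is attained by (2.4) with $\delta$ small.*

**Proposition 1.** *Let $\mu>2\gamma>0$ and $x_0=\sqrt{2(\mu-2\gamma)}$. Then*

$$\max\{x_0/\sqrt2,\ x_0-\sqrt\gamma\}\le B(\mu,\gamma)<x_0 .$$

*For $0<\gamma<1/2$,*

$$\max\{(1-2\gamma)/\sqrt2,\ 1-2\gamma-\sqrt\gamma\}\le c(\gamma)<1-2\gamma .$$

Formula (4.1) can be read as follows. About $p^{\mu}$ covariates, where $\mu=1-a^2/2$, have sample correlation $a\sqrt{N/n}$ with the first. Among them, the signs of $p_0$ coefficients of size up to $B(\mu,\gamma)\sigma\sqrt{N/n}$ can be concealed. The resulting omitted variable bias is $aB\kappa_n$ standard errors.

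**Remark 4.1.** Hard thresholding at level $x\sqrt N$ gives the null coordinates a total variance of $p^{\mu-x^2/2+o(1)}$, which matches $p_0^2$ at $x=x_0$. The strict inequality $B<x_0$ shows that the optimal bias is smaller than this level suggests. Since $(1-2\gamma)\log p\sim\log(p/n)$, the irreducible bias is a multiple of $p_0\log(p/n)/\sqrt n$, with a factor in $[1/\sqrt2,1)$.

### 4.2. Faster growth of $p$

**Theorem 2.** *Under (A.1), (A.2) and (A.3)′, $\Theta$ has bias constant $1$. Statement (U) is attained by (2.3).*

Here $\kappa_n$ may tend to zero, converge or diverge, and the constant does not depend on $\Sigma$. The value $1$ is the maximum of $a\tau$ on the circle $a^2+\tau^2=2$. It agrees with the limit of $c(\gamma)$ as $\gamma\downarrow0$.

**Remark 4.2.** We have no closed form for $c(\gamma)$ when $\gamma>0$. For polynomial $p$, correlated designs and the cases $\kappa_n\to0$ and $\kappa_n\to\infty$ are not treated. Both estimators use a subset search, and we make no computational claims for them.

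## 5. Symmetric confidence intervals and the LASSO

The best guaranteed coverage of an interval whose half-length is $x$ oracle standard errors is

$$\mathcal C_n(x)=\sup_{\hat\theta}\ \inf_{\Theta}\ \mathbb P\big(|\hat\theta-\theta|\le x\sigma/\|v\|\big).$$

The supremum is over all estimators, including randomized ones such as Bootstrap bias corrections. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\Gamma(x,\Delta)=\Phi(x-\Delta)-\Phi(-x-\Delta)$.

**Theorem 3.** *Assume the conditions of Theorem 1 or of Theorem 2. Let $c$ be the bias constant and put $\Delta_n=c\kappa_n$.*

(a) *If $\Delta_n\to\Delta\in(0,\infty)$, then $\mathcal C_n(x)\to\Gamma(x,\Delta)$ for every $x\ge\Delta$. Moreover, for every $\delta>0$ and all sufficiently large $K$, with design probability tending to one,*

$$\Big|\inf_{\hat\theta}\sup_\Theta\mathbb E\min\big\{K,\|v\|^2(\hat\theta-\theta)^2/\sigma^2\big\}-(1+\Delta^2)\Big|\le\delta .$$

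(b) *If $\Delta_n\to0$, then $\mathcal C_n(x)=2\Phi(x)-1-(1+o_X(1))\,x\phi(x)\Delta_n^2$ for every $x>0$.*

(c) *If $\Delta_n\to\infty$, then $\mathcal C_n((1+\delta)\Delta_n)\to1$ and $\mathcal C_n((1-\delta)\Delta_n)\le1/2+o_X(1)$ for every $\delta\in(0,1)$.*

In case (a), the smallest half-length with asymptotic coverage $1-\alpha\ge1/2$ is the root of $\Gamma(x,\Delta)=1-\alpha$. The estimators $\hat\sigma$ of Section 2 are uniformly consistent, so they may replace $\sigma$ in this interval. For example, take $\Delta=1$ and $\alpha=0.05$. The critical value is then $2.65$, and no interval of the oracle length can guarantee more than about $83\%$ coverage.

Cases (b) and (c) arise only under Theorem 2. Case (b) gives the exact worst-case shortfall of symmetric intervals of the oracle length when no beta-min condition is imposed. Case (c) shows that the minimax error is $(1+o(1))\sigma p_0N/n$ when $\Sigma=I$.

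Now let $\hat\beta$ minimize $\|y-X\beta\|^2+\lambda_n\sum_{j\ge2}|\beta_j|$. Its residual is orthogonal to $X_1$, so $\hat\beta_1$ equals its own debiased version with score vector $X_1$. This is the ideal score when $\Sigma=I$. Let $\check\beta_1$ be the least squares coefficient of $X_1$ after refitting on $X_1$ and the selected covariates.

**Theorem 4.** *Assume (A.1), (A.2)′, and either (A.3) or (A.3)′. Let $\lambda_n=2A\sigma\sqrt{nN}$ with $A>\sqrt2$ fixed. There are parameters in $\Theta$ at which both $\hat\beta_1$ and $\check\beta_1$ have the form (2.2) with*

$$\mathbb P\big(R_n>2\sqrt{1-\gamma}\,\kappa_n\big)\to1 .$$

The bias constant is at most $1-2\gamma\le\sqrt{1-\gamma}$, so this is more than twice the irreducible bias. In the example above, intervals of the oracle length around these estimators have worst-case coverage below $49\%$.

## 6. Extension to beta-min conditions

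For $b_0\ge0$, let $\Theta(b_0)$ be the part of $\Theta$ on which every nonzero $\beta_j$, $j\ge2$, satisfies $|\beta_j|\ge b_0\sigma\sqrt{N/n}$.

**Theorem 5.** *Under (A.1), (A.2)′ and (A.3)′, the bias constant of $\Theta(b_0)$ is*

$$c=\begin{cases}1,& b_0\le1,\\ b_0\sqrt{2-b_0^2},&1<b_0<\sqrt2,\\ 0,& b_0\ge\sqrt2 .\end{cases}$$

*Statement (U) is attained by (2.4), which does not use $b_0$.*

Thus a beta-min condition is of no help up to $b_0=1$. The constant reaches zero at the universal threshold $b_0=\sqrt2$. Beyond that point lies the VSC regime of Das, Chatterjee and Lahiri (2026).

## 7. Proofs

### 7.1. Notation and standard facts

The estimators are scale equivariant, so we take $\sigma=1$. From now on $\Sigma$ denotes the covariance of covariates $2,\dots,p$. Under the law of the design, $u\sim N(0,\Sigma)$, the rows of $W$ are independent $N(0,\Sigma/n)$ vectors, and $u$ is independent of $W$.

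In upper bounds we put $s=p_0+\|\varpi\|_0$, so that $b$ is $s$-sparse. In lower bounds we put $s=p_0-\|\varpi\|_0$, so that any $s$-sparse $b$ and any $t$ give a point of $\Theta$. In both cases $s\sim p_0$.

A sequence is *negligible* if it is $O(n^{-k})$ for every $k$. The constant $C$ may depend on all fixed quantities. We write $\phi_a$ for the $N(0,a)$ density and $\|\nu\|$ for the total mass of $|\nu|$.

**(F1)** Outside an event of negligible probability, for all index sets $T$ with $|T|\le4s$,

$$\|(W'W-\Sigma)_{TT}\|\le C\sqrt{sN/n}.$$

The same holds for a fixed fraction of the rows, with $\Sigma$ multiplied by that fraction. Likewise, a centred Gaussian vector $\eta$ whose covariance has bounded norm satisfies $\|\eta_T\|\le C\sqrt{sN}$ for all such $T$. These bounds follow from Gaussian concentration, Theorem 4.6.1 of Vershynin (2018), and a union bound.

**(F2)** If $\tilde b$ is the $s$-sparse least squares estimator, then $\|W(\tilde b-b)\|^2\le2\xi'W(\tilde b-b)$. Hence, by (F1) and outside a negligible event, $\|\tilde b-b\|\le C\sqrt{sN}$, and the mean squared residual is within $CsN/n+n^{-1/3}$ of $1$. This holds uniformly in $b$, and also for a fixed fraction of the rows.

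**(F3)** Let $g$ be a Gaussian vector with standard marginals and correlation matrix $G$. Let $\mathrm{He}_i$ be the Hermite polynomials, and let $a_i$ be the vector with entries $\mathbb Ef_j(g_j)\mathrm{He}_i(g_j)$. Then

$$\operatorname{Var}\Big(\sum_jf_j(g_j)\Big)=\sum_{i\ge1}\frac{a_i'G^{\circ i}a_i}{i!}\le\|G\|\sum_j\operatorname{Var}f_j(g_j).$$

Here $G^{\circ i}$ is the entrywise power, and $\|G^{\circ i}\|\le\|G\|$ by Schur's inequality.

### 7.2. Auxiliary lemmas

In Lemmas 1 and 2, $\mu>2\gamma>0$ are fixed, $B=B(\mu,\gamma)$ and $L=\mu/2-\gamma$. The function $V$ is bounded and Lipschitz. If $\delta<\gamma/2$ and $|f(x)|\ge e^{-\delta R}$ for an admissible pair, then $V(x)\ge-\delta$. Therefore

$$B_\delta\le2\sqrt{L+\delta}.\tag{7.1}$$

**Lemma 1.** *Let $\eta>0$, let $k$ be a positive integer and let $g\sim N(0,1)$. There is $d>0$ such that for all large $N$ some function $\psi$ satisfies:*

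(i) $\sup_m|\mathbb E\psi(m+g)-m|\le(B+\eta)\sqrt N$;

(ii) $\sup_z|\psi(z)-z|\le e^{N(\gamma/2-d)}$;

(iii) $\sup_{|m|\le1}\mathbb E\psi(m+g)^2\le e^{N(2\gamma-\mu-d)}$;

(iv) $\mathbb E\psi(g)\mathrm{He}_i(g)=0$ *for* $0\le i\le k$.

*Proof.* Choose $\delta<\gamma/2$ with $B_\delta<B+\eta/2$. Put $A=2\sqrt\mu$ and

$$\chi(z)=z\,1\{|z|\le A\sqrt N\},\qquad w(z)=\exp\{-NV(z/\sqrt N)-\delta N/2\}.$$

The set of functions $\rho$ with $|\rho|\le w$ is convex and weak-* compact in $L^\infty$. The minimax theorem of Fan (1953) gives

$$\min_{|\rho|\le w}\sup_m|\mathbb E(\chi-\rho)(m+g)|=\sup_\nu\Big\{\int\chi F-\int w|F|\Big\},\qquad F=\nu*\phi,\tag{7.2}$$

where $\nu$ runs over finitely supported signed measures with $\|\nu\|\le1$.

Take a $\nu$ for which the braces are positive. Since $\int|F|\le1$, we have $\int w|F|\le A\sqrt N$. Each derivative of $F$ is bounded uniformly in $\nu$. Taylor's formula and the equivalence of norms on polynomials of degree less than $q$ give

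$$|F(z)|\le C_q\Big(h^{-1}\int_z^{z+h}|F|+h^q\Big).$$

Take $h=e^{-\delta N/8}$ and $q\ge8\gamma/\delta$. For large $N$ we obtain

$$|F(z)|\le\exp\{NV(z/\sqrt N)+3\delta N/4\}\qquad\text{for all real }z.$$

Also $F$ is entire, with $|F(x+iy)|\le e^{y^2/2}$. So $f(z)=e^{-3\delta N/4}F(\sqrt Nz)$ is admissible with $R=N$. By the choice of $\delta$, $|F(z)|\le e^{-\delta N/4}$ whenever $|z|>(B+\eta/2)\sqrt N$. Hence (7.2) is at most $(B+\eta/2)\sqrt N+o(1)$.

Let $\rho$ attain the minimum, and put $\psi_0(z)=z-\chi(z)+\rho(z)$. Then (i) holds with room to spare. Property (ii) holds because $w\le e^{N(\gamma-\delta)/2}$.

For (iii), let $|m|\le1$. On $|z|\le A\sqrt N$ we have

$$\psi_0(z)^2\phi(z-m)\le w(z)^2\phi(z-m)\le e^{-2NL-\delta N+|z|}.$$

The region $|z|>A\sqrt N$ contributes at most $e^{N(\gamma-2\mu+o(1))}$. Since $2L=\mu-2\gamma$, (iii) holds for $\psi_0$.

Finally, fix bounded functions $q_0,\dots,q_k$ with $\mathbb Eq_i(g)\mathrm{He}_j(g)=1\{i=j\}$ for $i,j\le k$. Subtract $\sum_iq_i\,\mathbb E\psi_0(g)\mathrm{He}_i(g)$ from $\psi_0$. This enforces (iv). The subtracted function is uniformly bounded by $C\{\mathbb E\psi_0(g)^2\}^{1/2}=o(1)$, so (i)–(iii) survive with a smaller $d$. ∎

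**Lemma 2.** *Let $0<\tau<B$. There are $A,d>0$ such that for all large $N$ there is an odd, absolutely continuous signed measure $\nu$ on $[-A\sqrt N,A\sqrt N]$ with $\|\nu\|=1$ and:*

(i) $\int x\,d\nu\ge\tau\sqrt N$;

(ii) $|\nu*\phi(z)|\le\exp\{NV(z/\sqrt N)-dN\}$ *for all real $z$;*

(iii) $|\nu|\{x:x^2>(2\mu-3\gamma)N\}\to0$.

*Proof.* Choose $q<1$ with $qB>\tau$. Then choose $\lambda\in(1,q^{-2})$ with

$$\lambda-1<(3+q^2)^{-1}-1/4.\tag{7.3}$$

Last, let $\varepsilon>0$ be sufficiently small. Put $\delta=\varepsilon^3/8$ and $R=\lambda N$.

*Step 1: a localized nonnegative function.* Since $B_\delta\ge B$ and $V$ is even, there are an admissible pair $(R_0,f_0)$ and a point $x_*>B-\varepsilon$ with $|f_0(x_*)|\ge e^{-\delta R_0}$. Define the entire function

$$f(z)=\big\{f_0(z)\overline{f_0(\bar z)}\big\}^{\lfloor R/(2R_0)\rfloor}e^{-\varepsilon R(z-x_*)^2/2}.$$

On the real line $0\le f\le Ce^{RV}$, and $f(x_*)\ge e^{-\delta R}$. Moreover

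$$|f(x+iy)|\le\exp\{(1+\varepsilon)Ry^2/2-\varepsilon R(x-x_*)^2/2\}.\tag{7.4}$$

Cauchy's estimate bounds the derivative of $f$ on the real line by $C\sqrt R$. So $I=\int f\ge e^{-3\delta R}$ for large $R$. Since $\varepsilon^3/2>3\delta$, (7.4) shows that the probability density $f/I$ puts mass $1-o(1)$ on $[x_*-\varepsilon,x_*+\varepsilon]$.

*Step 2: deconvolution.* Put $a=1/(1+2\varepsilon)$ and

$$h(x)=\int f(x+iy)\,\phi_{a/R}(y)\,dy .$$

By (7.4), $|h(x)|\le Ce^{-\varepsilon R(x-x_*)^2/2}$, and $h$ is real. The mean value property of $f$, applied with a rotation invariant Gaussian weight, gives $h*\phi_{a/R}=f$.

The function $h$ may oscillate, so we smooth it. Let $K=\phi_{a/R}1_{[-\varepsilon,\varepsilon]}$ and $h_1=h*K/I$. Then

$$\|h_1-f/I\|_1\le Ce^{-\varepsilon^2R/2+3\delta R}\to0,\qquad h_1*\phi_{a/R}=f*K/I .$$

Restrict $h_1$ to a fixed interval so large that the discarded part has $L^1$ norm at most $e^{-\gamma R}$. The restricted function satisfies

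$$|h_1*\phi_{a/R}|\le e^{R(V+C_0\varepsilon)},\tag{7.5}$$

where $C_0$ depends only on $\mu$ and $\gamma$.

*Step 3: making the inequality strict.* Let $\nu_1$ be the image of $h_1(x)\,dx$ under $x\mapsto q\sqrt R\,x$. By (7.5),

$$|\nu_1*\phi_{q^2a}(z)|\le e^{C_0\varepsilon R}\big(e^{RL-z^2/(4q^2)}+e^{-\gamma R/2}\big).$$

Convolve with $\phi_{1-q^2a}$. For small $\varepsilon$ we have $4q^2+2(1-q^2a)\le3+q^2$, and so

$$|\nu_1*\phi(x\sqrt N)|\le e^{C_0\varepsilon\lambda N}\big(e^{N\{\lambda L-x^2/(3+q^2)\}}+e^{-\lambda\gamma N/2}\big).$$

If $x^2\ge L$ and $\varepsilon$ is small, (7.3) and $\lambda>1$ show that this is at most $e^{N(V(x)-d)}$ for some $d>0$. If $x^2<L$, the same bound holds because $V(x)\ge3L/4$ and $\|\nu_1\|\le2$.

Up to $o(1)$ in total variation, $\nu_1$ is a probability measure on $q\sqrt R\,[x_*-\varepsilon,x_*+\varepsilon]$. Let $\nu$ be $\nu_1$ minus its reflection, divided by the norm of this difference, which is $2+o(1)$. Then (ii) holds with a smaller $d$. Property (i) follows from $q(B-2\varepsilon)>\tau$. Property (iii) follows from (7.1), $q^2\lambda<1$ and $4L<2\mu-3\gamma$. ∎

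The next lemma passes from regression to a sequence model. In it $W$ is treated as random.

**Lemma 3.** *There is a one-to-one transformation $(Y,W)\mapsto(Y,Z,U)$, not depending on $b$, with the following property. Let $\alpha=\Sigma^{1/2}b$ satisfy $\|\alpha\|^2\le n$. Up to $C\|\alpha\|^2/n$ in total variation,*

$$Y\sim N\big(0,(1+\|\alpha\|^2/n)I\big),\qquad Z\mid Y\sim N(\rho\alpha,I),\qquad\rho=\frac{\sqrt n\|Y\|}{n+\|\alpha\|^2},$$

*and $U$ is independent of $(Y,Z)$. The density $\ell_\alpha$ of $U$ with respect to the standard normal law $\mathbb P_0$ satisfies*

$$\mathbb E_0\,\ell_\alpha\ell_{\alpha^\dagger}\le\exp\{(\alpha'\alpha^\dagger)^2/n\}\tag{7.6}$$

*for any two such vectors $\alpha,\alpha^\dagger$.*

*Proof.* Write $W=\Xi\Sigma^{1/2}/\sqrt n$ with $\Xi$ standard normal. Given $Y$, the rows of $\Xi$ are independent and normal. They have means $\sqrt n\,Y_i\alpha/(n+\|\alpha\|^2)$ and common covariance $I-\alpha\alpha'/(n+\|\alpha\|^2)$.

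Multiply $\Xi$ on the left by an orthogonal matrix that depends only on $Y$ and has first row $Y'/\|Y\|$. Call the first row of the product $Z'$, and the other $n-2$ rows $U$. The covariances are unchanged, $Z$ has mean $\rho\alpha$, and $U$ has mean zero. Replacing the covariance of $Z$ by $I$ costs at most $C\|\alpha\|^2/n$.

A Gaussian integral gives $\mathbb E_0\ell_\alpha\ell_{\alpha^\dagger}=(1-x)^{-(n-2)/2}$, where

$$x=\frac{(\alpha'\alpha^\dagger)^2}{(n+\|\alpha\|^2)(n+\|\alpha^\dagger\|^2)}\le\frac14 .$$

This implies (7.6). ∎

Our priors for $b$ depend on the design only through $u$, so Lemma 3 applies conditionally on $u$. The total variation distance between two laws of $(Y,W)$ with the same $W$-marginal is the mean distance between the conditional laws of $Y$. Markov's inequality therefore turns bounds for joint laws into the conditional bounds needed in (L).

### 7.3. Proofs of the main results

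**Proof of Proposition 1.** The function $f(z)=e^{-R(z-x_*)^2/2}$ has $f(x_*)=1$. It is admissible if $-(x-x_*)^2/2\le V(x)$ for all $x$.

This condition holds for $x_*=x_0/\sqrt2$, because $L-x^2/4+(x-x_*)^2/2$ then has minimum zero. It also holds for $x_*=x_0-\sqrt\gamma$ when this number is nonnegative, because $V\ge0$ on $[-x_0,x_0]$ and $V\ge-\gamma/2$ everywhere. This proves the lower bound on $B$.

For the upper bound, let $0<\rho\le\gamma/x_0$. Consider the disc with centre $x_0$ and radius $3\rho$, slit along $[x_0+\rho,x_0+2\rho]$. For an admissible pair, the subharmonic function $R^{-1}\log|f|$ is at most $5\rho^2$ on the circle and at most $-x_0\rho/2$ on the slit.

By scale invariance, the harmonic measure of the slit seen from a real $x$ with $|x-x_0|\le\rho/2$ is at least an absolute constant $\omega_0>0$. At such $x$,

$$R^{-1}\log|f(x)|\le5\rho^2-\omega_0x_0\rho/2 .$$

The right side is negative for $\rho=\min\{\gamma/x_0,\ \omega_0x_0/20\}$. Together with (7.1), this gives $B\le x_0-\rho/2$.

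Now take $\mu=1-a^2/2$. Then $ax_0\le1-2\gamma$, with equality only at $a^2=1-2\gamma$. The lower bounds on $c(\gamma)$ follow by using this $a$. The function $a(x_0-\rho/2)$ extends continuously to the closed range of $a$ and is everywhere below $1-2\gamma$. This gives the strict upper bound. ∎

**Proof of Theorem 1, statement (U).** We begin with facts about (2.4) that hold under either (A.3) or (A.3)′.

By Markov's inequality, with design probability tending to one,

$$\max_j|u_j|<2\sqrt N,\qquad|J_i|\le e^{N(\mu_i-\delta/2)}\ \text{ for all }i.\tag{7.7}$$

By (F1), $l_j=\sqrt{1-\delta}+o(1)$ uniformly. The Gram matrix $G$ of the $w_j$ satisfies $\|G_{TT}-I\|\le C\sqrt{sN/n}$ for $|T|\le4s$.

Put $\bar b_j=l_jb_j$ and $\bar u_j=u_j/l_j$, so that $u'b=\bar u'\bar b$. Condition on the first part of the sample, on the event in (F2). Then

$$Z=\bar b+z+g,\qquad g\sim N(0,G),$$

where $z=(G-I)h$, and the vector $h_j=l_j(b_j-\tilde b_j)$ is $2s$-sparse with norm at most $C\sqrt{sN}$.

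Let $S$ be the support of $b$. Let $T$ be the union of $S$ and the indices of the $s$ largest $|z_j|$. Then

$$\|z_T\|\le C\kappa_n,\qquad\max_{j\notin T}|z_j|\le C\kappa_n/\sqrt s.\tag{7.8}$$

Now assume (A.3). By (F2), $\hat\sigma^{-2}=1+\vartheta$ with $0\le\vartheta\le3n^{-1/4}$. So $g/\hat\sigma$ has the law of $g+\sqrt\vartheta\,g^\dagger$, where $g^\dagger$ is an independent copy of $g$.

Condition also on $g^\dagger$, on the event $\max_j|g_j^\dagger|\le2\sqrt N$, whose probability tends to one. Then $Z/\hat\sigma$ has the law of $m+g$ for a fixed vector $m$. By (7.8),

$$\sum_{j\in S}|\hat\sigma m_j-\bar b_j|=o(s),\qquad\max_{j\in T\setminus S}|m_j|\le C,\qquad\max_{j\notin T}|m_j|\le n^{-1/9}.$$

The off-diagonal entries of $G$ are at most $n^{-1/5}$ in absolute value, and $p$ is polynomial in $n$. Hence there is a fixed $k_0$ with $\|G^{\circ i}\|\le2$ for all $i\ge k_0$.

Take the $\psi_i$ from Lemma 1 with $\mu=\mu_i$ and $\eta=\delta$, and with a fixed $k$ so large that $n^{-(k-k_0)/9}\le p^{-2}$. For $j\in J_i$ write $\psi_{(j)}=\psi_i$ and $\Psi_j(x)=\mathbb E\psi_{(j)}(x+g_j)$.

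*Coordinates outside $T$.* The $i$th Hermite coefficient of $\psi_{(j)}(m_j+\cdot)$ is the derivative $\Psi_j^{(i)}(m_j)$. By Lemma 1(iii) and (iv), the $l$th derivative of the entire function $\Psi_j$ at zero is at most $\sqrt{l!}$ in absolute value, and it vanishes for $l\le k$. So

$$|\Psi_j^{(i)}(m_j)|\le C|m_j|^{k-k_0}\le Cp^{-2}\qquad(0\le i<k_0).$$

Consider $\sum_{j\notin T}\bar u_j\psi_{(j)}(m_j+g_j)$. Its Hermite terms of degree less than $k_0$, including the mean, therefore have $L^2$ norm $o(1)$. By the identity in (F3), (7.7) and Lemma 1(iii), its remaining terms have variance at most

$$CN\sum_i|J_i|\,e^{N(2\gamma-\mu_i-d)}=o(s^2).$$

*Coordinates in $T$.* By (F3) and Lemma 1(ii), their sum has variance at most $CNs(1+e^{N(\gamma-2d)})=o(s^2)$.

For $j\in T\setminus S$, the Cauchy–Schwarz inequality gives $|\Psi_j(m_j)|\le e^{m_j^2/2}\{\mathbb E\psi_{(j)}(g_j)^2\}^{1/2}\le C$. These means contribute $O(s\sqrt N)$. For $j\in S$ we use Lemma 1(i).

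Altogether, with probability tending to one uniformly in $b$,

$$\frac{|\hat L-u'b|}{sN}\le\max_i\frac{(i+1)\delta\,\{B(\mu_i,\gamma)+\delta\}}{\sqrt{1-\delta}}+o(1).$$

If $(i\delta)^2\le2\delta$ or $\mu_i=2\gamma+\delta$, the $i$th term is $O(\sqrt\delta)$ by (7.1). Otherwise $\mu_i=1-a^2/2$ with $a=\sqrt{(i\delta)^2-2\delta}$, and $(i+1)\delta\le a+O(\sqrt\delta)$. So the maximum is at most $c(\gamma)+O(\sqrt\delta)$. This proves (U). ∎

**Proof of Theorem 1, statement (L).** Given $c_0<c(\gamma)$, choose $a,\tau,\delta>0$ with

$$\mu=1-a^2/2>2\gamma,\qquad\tau<B(\mu,\gamma),\qquad(1-\delta)a\tau\ge c_0 .$$

With design probability tending to one, the set $J=\{j:0\le u_j-a\sqrt N\le1\}$ has $m=e^{N(\mu+o(1))}$ elements.

Take $\nu$ and $A$ from Lemma 2, and put $A_1=A+1$. For $|r|\le c_0$, choose $\varrho\in[-1,1]$ with $\varrho\int x\,d\nu=r\sqrt N/\{(1-\delta)a\}$. Since $\nu$ is odd,

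$$\pi_r=(1-N^{-1})(|\nu|+\varrho\nu)+N^{-1}\,\text{Unif}[-A_1\sqrt N,A_1\sqrt N]$$

is a probability measure, and its second moment does not depend on $r$.

Let the $b_j$, $j\in J$, be independent. Each is drawn from $\pi_r$ with probability $(1-\delta)s/m$ and is zero otherwise. Put $b_j=0$ outside $J$. The event $E=\{\|b\|_0\le s\}$ has probability tending to one, so conditioning on it at the end changes all laws by $o(1)$.

By Chebyshev's inequality, $u'b/\sqrt n-r\kappa_n\to0$ in probability. Hence $Y_0$ may be replaced by an independent $N(t+r\kappa_n,1)$ variable, uniformly in $t$. It remains to show that the law of $(Y,Z,U)$ is asymptotically free of $r$. We may then take $Q_n$ to be the law of $Y$ given the design at $r=0$.

*The vector $Y$.* We have $\|b\|^2=\mathbb E\|b\|^2+O_p(\sqrt sN)$. Here $\mathbb E\|b\|^2=O(\sqrt n)$ does not depend on $r$, and $\sqrt sN=o(\sqrt n)$. So in Lemma 3 we may replace $\|b\|^2$ by its mean in the law of $Y$.

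Also $\rho=1+O_p(n^{-1/2})$ and $\|b\|=O_p(n^{1/4})$, so we may replace $\rho$ by $1$. Both changes cost $o(1)$. After them, $Y$ has a law free of $r$ and is independent of $(Z,U)$, and $Z\mid b\sim N(b,I)$.

*The matrix $U$.* Let $b$ and $b^\dagger$ be independent draws from the posterior given $Z$. Let $k$ be the number of indices at which both are nonzero. The posterior probability $q(z)$ of $b_j\ne0$, given $Z_j=z$, is at most $C(s/m)e^{z^2/2}$. It therefore tends to zero uniformly on $z^2\le(2\mu-5\gamma/2)N$. By Lemma 2(iii),

$$\mathbb Ek=(1-\delta)s\int q(z)\,(\pi_r*\phi)(z)\,dz=o(s).$$

When both draws lie in $E$, we have $(b'b^\dagger)^2/n\le C(k/s)^2\le C$.

Put $D=\mathbb E[\ell_b(U)1_E\mid Z]$, where the expectation is over $b$ alone. Under $\text{law}(Z)\otimes\mathbb P_0$, the variable $D$ has mean $1-o(1)$. By (7.6) and bounded convergence, its second moment is at most $1+o(1)$. So $D\to1$ in $L^1$. Thus $U$ may be replaced by an independent standard normal matrix.

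*The vector $Z$.* Its coordinates in $J$ are independent, with a common density $p_r$. Put $F=\nu*\phi$. Then $|p_r-p_0|\le(s/m)|F|$, where in this paragraph $p_0$ denotes the density at $r=0$.

For $z=x\sqrt N$ with $|x|\le A_1$, the null coordinates and the uniform part of $\pi_r$ give

$$m\,p_r(z)\ge\exp\{N\max(\mu-x^2/2,\gamma)-o(N)\}=\exp\{2N(\gamma+V(x))-o(N)\}.$$

By Lemma 2(ii), the squared Hellinger distance between the two laws of $Z$ is at most

$$m\int\frac{(p_r-p_0)^2}{p_r+p_0}\le e^{-2dN+o(N)}+s\int_{|z|>A_1\sqrt N}|F|.$$

The last term is at most $2se^{-N/2}$, which tends to zero because $\gamma<1/2$. This proves (L). ∎

**Proof of Theorem 2, statement (U).** Substituting $a=b+h$ in (2.3) gives $\Lambda_\pm=\|\xi\|^2\mp2\hat\sigma u'b-D_\pm$, where

$$D_\pm=\max_{h:\ \|b+h\|_0\le s}\big\{2(W'\xi\pm\hat\sigma u)'h-\|Wh\|^2\big\}.$$

Hence $\hat L-u'b=(D_+-D_-)/(4\hat\sigma)$.

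Put $\eta_\pm=W'\xi\pm u$. Given $\xi$, and under the law of the design, $\eta_\pm\sim N(0,(1+\|\xi\|^2/n)\Sigma)$. Outside a negligible event, the variance factor is $2+o(1)$.

By (F1), only vectors with $\|h\|\le C\sqrt{sN}$ matter in $D_\pm$. So (F1) and (F2) allow us to replace $\hat\sigma$ by $1$ and $\|Wh\|^2$ by $h'\Sigma h$, at a cost of $o(sN)$.

Let $S$ be the support of $b$, and write $q_T(\eta)=\eta_T'\Sigma_{TT}^{-1}\eta_T$. Then

$$q_S(\eta_\pm)-o(sN)\le D_\pm\le\max_{|T|\le s}q_{S\cup T}(\eta_\pm)+o(sN).\tag{7.9}$$

We claim that, outside a negligible event, for $\eta=\eta_\pm$,

$$\max_{|S|,|T|\le s}\{q_{S\cup T}(\eta)-q_S(\eta)\}\le(4+o(1))sN.\tag{7.10}$$

A union bound over all pairs $(S,T)$ would give $8$ in place of $4$. We show that only the choice of $T$ has to be counted.

We may take $S$ and $T$ disjoint. The difference in (7.10) is the maximum of $(\eta'h)^2$ over vectors $h$ supported on $S\cup T$ with

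$$h'\Sigma h=1,\qquad h_S=-\Sigma_{SS}^{-1}\Sigma_{ST}h_T .$$

Let $\Sigma^\circ$ be $\Sigma$ with all entries of absolute value at most $n^{-2}$ set to zero. The graph of its nonzero entries has degrees at most $Mn^4$, since each row of $\Sigma$ has squared norm at most $M$. Every block of $\Sigma-\Sigma^\circ$ with at most $s$ rows and $s$ columns has norm at most $1/n$.

Let $k=\lceil\sqrt{N/\log n}\rceil$. Define $h^\circ_T=h_T$ and

$$h^\circ_S=-M^{-1}\sum_{i<k}(I-\Sigma^\circ_{SS}/M)^i\,\Sigma^\circ_{ST}h_T .$$

Comparison with the Neumann series for $\Sigma_{SS}^{-1}$ gives

$$\|h-h^\circ\|\le C\{(1-M^{-2})^k+k^2/n\}=o(1).$$

By (F1), $\eta'(h-h^\circ)=o(\sqrt{sN})$.

The support of $h^\circ$ lies in the union of $T$ and at most $s$ indices within graph distance $k$ of $T$. The number of sets of this kind is at most

$$p^s\{1+s(Mn^4+1)^k\}^s=e^{(1+o(1))sN}.$$

For each such set $T^\circ$, the variable $q_{T^\circ}(\eta)$ is, given $\xi$, $2+o(1)$ times a chi-square variable with at most $2s$ degrees of freedom. Such a chi-square variable exceeds $(\sqrt{2s}+\sqrt{2x})^2$ with probability at most $e^{-x}$. Take $x$ to be the logarithm of the number of sets plus $\sqrt{N\log n}$. Then $x=(1+o(1))sN$, the union bound is negligible, and (7.10) follows.

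The exceptional events so far do not depend on $b$. By Markov's inequality, their probabilities given $X$ are $o_X(e_n)$.

Finally,

$$q_S(\eta_+)-q_S(\eta_-)=4u_S'\Sigma_{SS}^{-1}W_S'\xi .$$

Given a design satisfying (F1), this is a centred normal variable with variance at most $CsN$, for every $S$. Except with negligible probability, it is at most $C\sqrt{sN}(N\log n)^{1/4}=o(sN)$ in absolute value.

Combining this with (7.9) and (7.10) gives $|D_+-D_-|\le(4+o(1))sN$. Therefore $|R_n|\le(1+o(1))\kappa_n$. ∎

**Proof of Theorem 2, statement (L).** Choose $a,\tau>0$ with $a^2+\tau^2<2$ and $a\tau>c_0$. Put $\mu=1-a^2/2$, so that $\mu>\tau^2/2$. Fix $\eta\in(0,\tau)$ with

$$\tau^2-(\tau-\eta)^2/2<\mu.\tag{7.11}$$

Let $\omega=\exp(-\sqrt{N\log n})$. This sequence is negligible, and it equals $e^{-o(N)}$.

Fix $|r|\le c_0$ and put $x=rp_0\sqrt N/(s\tau)$. For large $n$ we have $|x|\le a\sqrt N$. The number of $j$ with $|u_j-x|\le\omega$ has mean at least $e^{N(\mu-o(1))}$. By (F3), its variance is at most $M$ times its mean. So it exceeds half its mean with design probability tending to one.

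Each row of $\Sigma$ has at most $M/\omega^2$ entries larger than $\omega$ in absolute value. A greedy choice among the indices just counted therefore gives $s$ disjoint blocks, each of size $m\ge e^{N(\mu-o(1))}$, with $|\Sigma_{jl}|\le\omega$ for all distinct chosen indices.

Form $S$ by picking one index from each block, uniformly and independently. Let $b$ be the positive multiple of $1_S$ with $b'\Sigma b=s\tau^2N$. Up to negligible errors, the following hold:

- the nonzero entries of $b$ equal $\tau\sqrt N$;
- $u'b/\sqrt n=r\kappa_n$;
- two draws whose supports share $k$ indices have $b'\Sigma b^\dagger=k\tau^2N$.

In particular, $Y_0$ may be replaced by an independent $N(t+r\kappa_n,1)$ variable at negligible cost.

Let $Q_n=N(0,(1+s\tau^2N/n)I)$. Apply Lemma 3, at a cost of $O(sN/n)=o(e_n)$. Then $Y\sim Q_n$ for every $b$ in the support of the prior. The factor $\rho$ is a function of $Y$ alone, and it equals $1+o(1)$ outside a negligible event. Fix such a $Y$.

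The density of $(Z,U)$ with respect to the standard normal law is the prior mean of

$$\exp(\rho\alpha'Z-\rho^2\|\alpha\|^2/2)\,\ell_\alpha(U).$$

Let $D$ be the same prior mean with the indicator of

$$E_S=\Big\{\max_{j\in S}(\Sigma^{1/2}Z)_j\le(\tau+\eta)\sqrt N\Big\}$$

inserted. Given $S$, the event $E_S$ fails with probability at most $se^{-\eta^2N/3}$. So $1-\mathbb E_0D$ is negligible.

For the second moment, take two draws with overlap $k$. Under $Z\sim N(\rho(\alpha+\alpha^\dagger),I)$, the sum of $(\Sigma^{1/2}Z)_j$ over the common indices has mean $(2+o(1))k\tau\sqrt N$ and variance $(1+o(1))k$. On $E_S$ this sum is at most $k(\tau+\eta)\sqrt N$. By the normal tail bound and (7.6), the pair contributes at most

$$\exp\Big\{\rho^2\alpha'\alpha^\dagger+\frac{(\alpha'\alpha^\dagger)^2}{n}-\frac{kN\{(\tau-\eta)^2-o(1)\}}2\Big\}.$$

Since $kN\le sN=o(n)$, the exponent is at most $kN\{\tau^2-(\tau-\eta)^2/2+o(1)\}$ plus a negligible term.

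The overlap is Binomial$(s,1/m)$. By (7.11), $\mathbb E_0D^2\le(1+e^{-dN})^s$ up to a negligible error, for some $d>0$. Hence $\mathbb E_0|D-1|$ is negligible.

It follows that the law of $(Y,W)$ is within $O(sN/n)$ of $Q_n\otimes\text{law}(W)$. This proves (L). ∎

**Proof of Theorem 3.** By (U) and the independence in (2.2),

$$\mathcal C_n(x)\ge\Gamma(x,c_1\kappa_n)-o_X(e_n).$$

Similarly, the truncated risk of the estimator in (U) is at most $1+c_1^2\kappa_n^2+o_X(1)$.

For the converse put $\Delta_0=c_0\kappa_n$. Let $\zeta$ have the density $f(x)=\{\phi(x-\Delta_0)+\phi(x+\Delta_0)\}/2$. Average the priors in (L) over $r=\pm c_0$. Up to $o_X(e_n)$, we then observe $t+\zeta$ and an independent ancillary variable, on which we condition.

Let $0\le\ell\le K$ be a loss function, let $\hat t$ be any estimator, and let $0<T_0<T$. Restricting the integral to $|y|\le T-T_0$ and $|y-t|\le T_0$ shows that

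$$\frac1{2T}\int_{-T}^T\!\int\ell(\hat t(y)-t)f(y-t)\,dy\,dt\ge\Big(1-\frac{T_0}T\Big)\Big\{\inf_d\mathbb E\ell(\zeta+d)-K\,\mathbb P(|\zeta|>T_0)\Big\}.$$

Let $T\to\infty$ and then $T_0\to\infty$. The minimax risk is thus at least $\inf_d\mathbb E\ell(\zeta+d)-o_X(e_n)$.

If $x\ge\Delta_0$, then $f(x+d)\le f(x-d)$ for $d\ge0$. So $\mathbb P(|\zeta+d|\le x)$ is largest at $d=0$, and

$$\mathcal C_n(x)\le\Gamma(x,c_0\kappa_n)+o_X(e_n).$$

Letting $c_0\uparrow c$ and $c_1\downarrow c$ gives the first claim of (a). It also gives (b), because $\Gamma(x,\Delta)=\Gamma(x,0)-x\phi(x)\Delta^2+O(\Delta^4)$.

As $K\to\infty$, $\inf_d\mathbb E\min\{K,(\zeta+d)^2\}$ tends to $1+\Delta_0^2$, uniformly for bounded $\Delta_0$. This completes (a).

For (c), take $c_1<(1+\delta)c$ and $c_0>(1-\delta)c$. An interval of half-length $(1-\delta)\Delta_n$ lies at a diverging distance from at least one of the points $\pm\Delta_0$. It therefore contains $\zeta$ with probability at most $1/2+o(1)$. ∎

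**Proof of Theorem 4.** Minimizing over $\beta_1$ shows that $\hat\beta_1$ has the form (2.2) with $\hat L=u'\hat b$, where $\hat b$ minimizes $\|Y-Wa\|^2/2+A\sqrt N\|a\|_1$. For $\check\beta_1$, replace $\hat b$ by its least squares refit $\check b$.

Choose $\delta>0$ with $A-2\delta>\sqrt2$. Let $S$ index the $s$ largest $u_j$, and put $b=(A-2\delta)\sqrt N\,1_S$. These $u_j$ are all at least $\{\sqrt{2(1-\gamma)}-o_X(1)\}\sqrt N$. Since $\max_j|u_j|<2\sqrt N$, it suffices to prove

$$\|\hat b\|_1+\|\check b\|_1=o_p(s\sqrt N).$$

Put $G=W'W$ and $Z=W'Y=b+(G-I)b+W'\xi$. By (F1), the vector $(G-I)b$ satisfies (7.8). Also $\|W_S'\xi\|^2=O_p(s)$ and $\|W'\xi\|_\infty\le(\sqrt2+o_p(1))\sqrt N$. So the vector with entries $\zeta_j=(|Z_j|-(A-\delta)\sqrt N)_+$ has norm $o_p(\sqrt{sN})$.

The KKT conditions give

$$\hat b'G\hat b+\delta\sqrt N\|\hat b\|_1\le\|\zeta\|\,\|\hat b\| .$$

In particular $\|\hat b\|_1\le o_p(\sqrt s)\|\hat b\|$. Any vector $a$ is a sum of $s$-sparse vectors whose norms add up to at most $\|a\|+\|a\|_1/\sqrt s$. By (F1), $\hat b'G\hat b\ge\|\hat b\|^2/2$, and any $s$ entries of $G\hat b$ have norm at most $C\|\hat b\|$. It follows that $\|\hat b\|=o_p(\sqrt{sN})$ and $\|\hat b\|_1=o_p(s\sqrt N)$.

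Every selected index $j$ satisfies $\zeta_j+|(G\hat b)_j|\ge\delta\sqrt N$. So the selected set $\hat S$ has $o_p(s)$ elements. On $\hat S$ we have $\check b-\hat b=A\sqrt N\,G_{\hat S\hat S}^{-1}\operatorname{sgn}(\hat b_{\hat S})$. The $\ell_1$ norm of this vector is at most $C|\hat S|\sqrt N=o_p(s\sqrt N)$. ∎

**Proof of Theorem 5.** For $b_0<\sqrt2$, the stated constant equals

$$\sup\{a\tau:\ a^2+\tau^2<2,\ \tau\ge b_0\}.$$

When $\Sigma=I$, the nonzero entries of $b$ in the proof of Theorem 2(L) equal $\tau\sqrt N$ exactly. Taking $\tau=\max\{1,b_0\}$ there proves (L). For $b_0\ge\sqrt2$, statement (L) is vacuous.

For (U) we use (7.7), (7.8) and the notation introduced with them. Outside an event of negligible probability,

$$\max_{j\in J_i}|g_j|\le\sqrt{2(\mu_i-\delta/4)N}\ \text{ for all }i,\qquad\|g_T\|^2\le C(s+\sqrt{N\log n})=o(sN).$$

We also have $\hat\sigma=1+o(1)$ and $\kappa_n=o(\sqrt{sN})$. So no coordinate outside $T$ passes its threshold, and $\|(Z-\bar b)_T\|^2=o(sN)$.

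A coordinate $j\in T\cap J_i$ that passes the threshold has error $|Z_j-\bar b_j|$. One that does not pass has error $|\bar b_j|$, which is at most $\hat\sigma\sqrt{2\mu_iN}+|Z_j-\bar b_j|$ and is zero unless $j\in S$. After weighting by $|\bar u_j|$, the terms $|Z_j-\bar b_j|$ add up to $o(sN)$.

Now consider a group with $\sqrt{2\mu_i}<(1-\delta)b_0$. There, an index $j\in S$ can fail to pass only if $|Z_j-\bar b_j|$ exceeds a fixed multiple of $\sqrt N$. This happens for $o(s)$ indices. Therefore

$$\frac{|\hat L-u'b|}{sN}\le\max\Big\{\frac{(i+1)\delta\sqrt{2\mu_i}}{\sqrt{1-\delta}}:\ \sqrt{2\mu_i}\ge(1-\delta)b_0\Big\}+o(1),$$

where an empty maximum is zero. As $\delta\downarrow0$, the upper limit of this maximum is at most the stated constant. ∎
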